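\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gibbs Minibatch Proximal Gradient:\\ Preconditioning without Smoothness and\\ Tight Bounds for Less-Than-Single-Pass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch proximal methods let a small sample supply the curvature of a learning problem, so that only a few accurate gradients are needed. Their analyses rely on smoothness. We show that smoothness is unnecessary if the next iterate is \emph{sampled} from the Gibbs distribution of the minibatch surrogate. For every convex Lipschitz loss on the $d$-dimensional unit ball, $O(\log(1/\epsilon))$ full subgradients and $\Ot(\sqrt d/\epsilon)$ sampled examples give excess risk $\epsilon$. This number of examples is nearly optimal for any polylogarithmic number of rounds.

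We use the result to determine when the optimal excess risk $O(1/\sqrt n)$ can be reached in less than one pass over $n$ examples, with no assumption on the distribution. Classically this is impossible. With quantum access to the training set, $\Ot(\sqrt{nd})$ queries suffice for every convex Lipschitz loss. For linear prediction with an $\alpha$-H\"older loss derivative, the quantum query complexity is $\widetilde\Theta\big(\sqrt{n\min\{d,n^{1/(1+\alpha)}\}}\big)$. In particular, logistic regression in unrestricted dimension takes $\widetilde\Theta(n^{3/4})$ queries, and the upper bound needs only $\Ot(n^{3/4}d)$ gates.
\end{abstract}

\begin{table}[h]
\centering\small
\caption{Data accesses needed for excess risk $O(1/\sqrt n)$, up to logarithms. HSDMPG also requires a strongly convex loss, and its variance parameter $\nu^2$ can be of order $\sqrt n$. The first three rows count every gradient evaluation. Our bounds do so in the last column; elsewhere, computation on examples already read is not counted.}
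\begin{tabular}{llccc}
\toprule
 & Access & Lipschitz loss & Linear, $\alpha$-H\"older & Linear, smooth\\
\midrule
SGD & classical & $n$ & $n$ & $n$\\
HSDMPG \cite{ZY} & classical & -- & -- & $\nu^{1/2}n^{7/8}+\nu^2n^{1/2}$\\
Sidford--Zhang \cite{SZ} & quantum & \multicolumn{3}{c}{$d^{3/2}n^{1/2}\wedge d^{5/8}n^{3/4}$}\\
\midrule
Theorems \ref{thm:q} and \ref{thm:lin} & quantum & $\sqrt{nd}\wedge n$ & $\sqrt{nd}\wedge n^{\frac{2+\alpha}{2+2\alpha}}$ & $\sqrt{nd}\wedge n^{3/4}$\\
Lower bound, Theorem \ref{thm:low} & quantum & $\sqrt{nd}\wedge n$ & $\sqrt{nd}\wedge n^{\frac{2+\alpha}{2+2\alpha}}$ & $\sqrt{nd}\wedge n^{3/4}$\\
Lower bound (standard) & classical & $n$ & $n$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
Let $\Theta$ be the Euclidean unit ball of $\R^d$. This paper concerns the regularized learning problem
\begin{equation}\label{eq:prob}
\min_{\theta\in\Theta}\ F(\theta):=R(\theta)+\frac\mu2\|\theta\|^2,\qquad R(\theta):=\E_{z\sim\Pd}f(\theta;z),
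\end{equation}
where each $f(\cdot;z)$ is convex and $1$-Lipschitz on $\R^d$. The distribution $\Pd$ may be a population or the uniform distribution on a training set. The \emph{excess risk} of $\theta$ is $R(\theta)-\min_\Theta R$. In \emph{linear prediction}, $z=(x,y)$ with $\|x\|\le1$ and $f(\theta;z)=\ell(\ip\theta x,y)$. With $n$ independent examples the minimax excess risk is of order $1/\sqrt n$, and one pass of SGD attains it.

\textbf{Motivation.} Zhou and Yuan \cite{ZY} asked whether this accuracy can be reached in less than one pass. Their method, HSDMPG, repeatedly minimizes an accurate linearization of the risk plus the Bregman divergence of a small minibatch. They prove a complexity of $\Ot(\nu^{1/2}n^{7/8}+\nu^2n^{1/2})$, where $\nu^2$ bounds the gradient variance in the inverse-Hessian norm. Two questions remain.

The first is how general the mechanism is. The proof in \cite{ZY} compares Hessian matrices and covers linear prediction with smooth, strongly convex losses. Its authors suggest an extension to stochastic convex optimization. The hinge loss, however, has no useful Hessian, and it is not clear what a minibatch could precondition.

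The second is whether the goal can be met on every distribution. The bound above is sublinear only when $\nu^2\ll\sqrt n$, and on such problems $1/\sqrt n$ is not the optimal rate. No classical method avoids this restriction, since a method that reads $T$ examples is an estimator from a sample of size $T$. That argument does not apply to a quantum computer, which can query the training set in superposition.

\textbf{Overview of our contribution.} We answer both questions with one method, Gibbs minibatch proximal gradient (GMPG). It keeps the form of the HSDMPG surrogate and replaces minimization by sampling.
\begin{itemize}
\item \emph{Preconditioning needs no smoothness.} GMPG converges linearly on \eqref{eq:prob}, by the factor $2/3$ per round, down to error $O(\epsilon)$. Its minibatches have size $\Ot(\sqrt{d/(\mu\epsilon)})$ (Theorem \ref{thm:main}). For $\mu=\epsilon$ this size is nearly optimal (Theorem \ref{thm:batch}). As a consequence, roughly $\sqrt{n/d}$ machines can learn any convex Lipschitz model at the optimal rate in $O(\log n)$ communication rounds. These results are classical.
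\item \emph{Less than a single pass suffices with quantum access.} For any convex Lipschitz loss, $\Ot(\sqrt{nd})$ queries give excess risk $O(1/\sqrt n)$ (Theorem \ref{thm:q}). For smooth linear prediction, $\Ot(n^{3/4})$ queries suffice in every dimension (Theorem \ref{thm:lin}). The output is an ordinary weight vector.
\item \emph{The query bounds are tight} up to logarithms, for every dimension and every H\"older exponent (Theorem \ref{thm:low}). So the smoothness of the loss, which does not affect the classical minimax complexity, determines the quantum one.
\end{itemize}

\section{Related Work}
\textbf{Stochastic gradient algorithms.} The minibatch surrogate originates in DANE \cite{DANE}. It is developed for non-quadratic smooth losses in \cite{ZY,Hendrikx}, and our recursion follows the three-point analysis of Bregman gradient methods \cite{LFN}. For smooth losses, variance reduction also trades full gradients for samples \cite{XZ,Lee,Jin}. Without smoothness, standard methods use $O(\epsilon^{-2})$ or $O(d\log(1/\epsilon))$ full subgradients \cite{NY}, or $\Ot(d^{1/3}\epsilon^{-2/3})$ rounds of parallel gradient queries \cite{Carmon}. Theorem \ref{thm:main} needs $O(\log(1/\epsilon))$ rounds, in exchange for computation on a stored minibatch.

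\textbf{Generalization and optimization.} Complexity bounds that do not depend on $n$, but do depend on a variance parameter, appear in \cite{Frostig,LJ,CDF,JP}. Our analysis borrows two ideas from differential privacy. The stability of strongly log-concave Gibbs distributions is due to \cite{Minami}, with a sharp form in \cite{GLL}, and such stability is known to imply generalization \cite{Dwork}. Our contribution is to apply it to Bregman divergences, where it replaces Hessian concentration. Random projection was used for private learning with smooth linear models in \cite{Arora}, where an analogous exponent appears.

\textbf{Quantum algorithms.} We use the mean estimator of \cite{CHJ}. Sidford and Zhang \cite{SZ} used it to obtain $\Ot(\min\{d^{3/2}/\epsilon,\,d^{5/8}/\epsilon^{3/2}\})$ stochastic gradient queries for Lipschitz convex problems. They also proved a lower bound of order $\sqrt d/\epsilon$ for $d\le\epsilon^{-2}$. Quantum regression algorithms with polynomial dependence on $d$ are given in \cite{AG,CdW}. There is no dimension-free speedup for black-box nonsmooth optimization \cite{Garg}, and the speedup for learning at the statistical rate can be at most polynomial \cite{Ciliberto}. The advantage shown in \cite{Zhao} concerns memory. Our lower bound uses the polynomial method \cite{Beals}, averaged over independent data as in \cite{Zhandry}.

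\section{Gibbs Minibatch Proximal Gradient}
Section \ref{sec:classical} gives the method and its classical guarantees. Section \ref{sec:quantum} applies it to learning in less than one pass. Examples lie in an arbitrarily large finite set, and the loss $f$ is known to the learner. The letters $c,C$ denote positive universal constants.

\subsection{The GMPG method for Lipschitz convex loss}\label{sec:classical}
\subsubsection{Algorithm}
Fix a Borel choice $\nabla f(\theta;z)$ of subgradients, and put $\nabla R(\theta)=\E\nabla f(\theta;z)$. For an example $z$ and a minibatch $S$, define
\[
\D_z(u,v)=f(u;z)-f(v;z)-\ip{\nabla f(v;z)}{u-v},\qquad
\D_S=\frac1{|S|}\sum_{z\in S}\D_z,\qquad \D=\E\,\D_z .
\]
On $\Theta\times\Theta$, the function $\D_z$ takes values in $[0,4]$. It is convex and $2$-Lipschitz in its first argument. Given an estimate $g_t$ of $\nabla R(\theta_{t-1})$ and a minibatch $S_t$, the surrogate is
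\begin{equation}\label{eq:sur}
P_t(\theta)=\ip{g_t}{\theta}+2\D_{S_t}(\theta,\theta_{t-1})+\frac\mu2\|\theta\|^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Gibbs Minibatch Proximal Gradient (GMPG)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\theta_0\in\Theta$, accuracy $\epsilon$, minibatch size $s$, number of rounds $K$.
\FOR{$t=1,\dots,K$}
\STATE (S1) Compute an estimate $g_t$ of $\nabla R(\theta_{t-1})$.
\STATE (S2) Take $S_t\sim\Pd^s$, independent of $(\theta_{t-1},g_t)$. Draw $\theta_t$ from the density on $\Theta$ proportional to $\exp(-\frac d\epsilon P_t(\theta))$.
\ENDFOR
\STATE \textbf{Output:} $\theta_K$.
\end{algorithmic}
\end{algorithm}

The density in (S2) is log-concave and involves only the minibatch. It can be sampled in polynomial time to total variation error $\eta$ \cite{LV}. This changes the expected excess risk by at most $2K\eta$, so we analyze exact sampling.

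The usual analysis needs $\D_S$ to be within a constant factor of $\D$ at all pairs of points. Sampling weakens this requirement. Replacing one example changes the density of $\theta_t$ by only a constant factor, outside a rare event. Hence any \emph{nonnegative} function of $\theta_t$ and one example is, in expectation, nearly as large on the minibatch as on the population. Bregman divergences are nonnegative by convexity alone.

\subsubsection{Convergence and complexity analysis}
\begin{thm}[Linear convergence without smoothness]\label{thm:main}
Let $\mu>0$ and $0<\epsilon\le1$, and let $\theta^*$ solve \eqref{eq:prob}. Suppose that $\E\|g_t-\nabla R(\theta_{t-1})\|^2\le\delta_t^2$ and
\[
s\ge46\sqrt{\frac{d\log(12/\epsilon)}{\mu\epsilon}} .
\]
Then Algorithm \ref{alg} satisfies
\[
\E[F(\theta_K)-F(\theta^*)]\le6\Big(\frac23\Big)^K+6\epsilon+\frac1{2\mu}\sum_{t=1}^K\Big(\frac23\Big)^{K-t}\delta_t^2 .
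\]
\end{thm}

The proof is in Appendix \ref{app:main}. Up to a logarithm, the minibatch size is the geometric mean of $d$ and the SGD complexity $1/(\mu\epsilon)$. The contraction factor depends on neither.

\begin{cor}\label{cor:gen}
\begin{enumerate}
\item[(a)] For $\epsilon\le1/2$, expected excess risk $O(\epsilon)$ is attained with $O(\log(1/\epsilon))$ exact subgradients of $R$ and $O(\sqrt d\,\epsilon^{-1}\log^{3/2}(1/\epsilon))$ sampled examples.
\item[(b)] Let $n$ independent examples be divided evenly among $m\le c\sqrt{n/d}/\log^{3/2}n$ machines. Expected excess population risk $O(1/\sqrt n)$ is attained in $O(\log n)$ rounds. Each round broadcasts one vector and collects one vector per machine.
\end{enumerate}
\end{cor}

For a training set stored in any order, part (a) minimizes a nonsmooth empirical risk in logarithmically many passes while keeping $\Ot(\sqrt d/\epsilon)$ examples. The next theorem shows that polylogarithmically many subgradients cannot do with substantially fewer sampled examples.

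\begin{thm}[Optimality of the minibatch size]\label{thm:batch}
Let $K\ge1$ and $CK\log(K+1)\le d\le1/(64\epsilon^2)$. Consider a randomized method that sees $N$ examples from $\Pd$ and makes $K$ adaptive queries to $(R,\nabla R)$. If its expected excess risk is at most $\epsilon$ on every instance, then
\[
N\ge\frac{c\sqrt d}{\epsilon K\log(K+1)} .
\]
\end{thm}

Appendices \ref{app:gen} and \ref{app:batch} prove these two statements.

\subsection{Learning in less than a single pass}\label{sec:quantum}
Now let $z_1,\dots,z_n$ be independent draws from $\Pd$, encoded as bit strings.

\begin{definition}[Data query]
A classical query takes an index $i$ and returns $z_i$. A quantum query applies the unitary $|i\rangle|w\rangle\mapsto|i\rangle|w\oplus z_i\rangle$.
\end{definition}

A quantum algorithm can estimate one subgradient to accuracy $1/\sqrt n$ with $\Ot(\sqrt{nd})$ queries. GMPG needs only $O(\log n)$ such estimates, and reading its minibatches costs the same order.

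\begin{thm}[Query complexity for generic loss]\label{thm:q}
For every convex $1$-Lipschitz loss, there is a quantum algorithm that makes $\Ot(\min\{n,\sqrt{nd}\})$ queries and returns $\theta\in\Theta$ with expected excess risk $O(1/\sqrt n)$, for every $\Pd$.
\end{thm}

In linear prediction, smoothness of the loss lets us reduce the dimension first.

\begin{definition}[H\"older loss]
For $\alpha\in[0,1]$, a loss is $\alpha$-H\"older if each $\ell(\cdot,y)$ is convex and $1$-Lipschitz, and its subderivatives satisfy $|\ell'(t,y)-\ell'(t',y)|\le2|t-t'|^\alpha$ for $t\ne t'$.
\end{definition}

Every convex $1$-Lipschitz loss is $0$-H\"older. The logistic and Huber losses are $1$-H\"older.

\begin{thm}[Query complexity for linear prediction]\label{thm:lin}
For every $\alpha$-H\"older loss, there is a quantum algorithm that returns $\theta\in\R^d$ with expected excess risk $O(1/\sqrt n)$, for every $\Pd$, using
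\[
\sqrt{n\min\{d,\,n^{1/(1+\alpha)}\}}\cdot\mathrm{polylog}(n)
\]
queries. For $\alpha=1$, the same bound holds for the total number of individual gradient evaluations, and the algorithm uses $\Ot(d)$ gates per evaluation.
\end{thm}

For smooth losses the total cost is therefore $\Ot(n^{3/4}d)$, below the $nd$ needed to read the input. The proofs of both theorems are in Appendix \ref{app:upper}. Neither query bound can be improved beyond logarithms.

\begin{thm}[Lower bounds]\label{thm:low}
Let $\alpha\in[0,1]$, $d\ge1$ and $\epsilon\le1/320$. The sample size $n$ is arbitrary, and the learner may output any predictor.
\begin{enumerate}
\item[(a)] Reaching excess risk $\epsilon$ with probability $2/3$, for all $\alpha$-H\"older losses and all $\Pd$, requires $c\,\epsilon^{-1}\sqrt{\min\{d,\epsilon^{-2/(1+\alpha)}\}}$ quantum queries. It requires $c\,\epsilon^{-2}$ classical queries.
\item[(b)] For the logistic loss alone and $d\ge1/\epsilon$, it requires $c\,\epsilon^{-3/2}$ quantum queries. It requires $c\,\epsilon^{-2}$ classical queries.
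\item[(c)] For the logistic loss and $d\ge n\ge10$, minimizing
$\frac1n\sum_i\ell(\ip\theta{x_i},y_i)+\frac1{2\sqrt n}\|\theta\|^2$
over $\R^d$ to error $10^{-4}/\sqrt n$, with probability $2/3$ on every training set, requires $cn$ quantum queries.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:low}. The classical bounds are standard and are included for comparison. Taking $\epsilon=C/\sqrt n$ in (a) matches Theorem \ref{thm:lin}, and taking $\alpha=0$ as well matches Theorem \ref{thm:q}.

Part (c) concerns the route taken in \cite{ZY}, which is to solve regularized empirical risk minimization to statistical accuracy. In the worst case that task takes a constant fraction of a pass even on a quantum computer. Theorem \ref{thm:lin} avoids it by returning a predictor whose norm may be large.

\section{Conclusions}
A minibatch of $\Ot(\sqrt d/\epsilon)$ examples preconditions every convex Lipschitz learning problem when the proximal step is sampled. Together with quantum mean estimation and random projection, this gives the query complexity of optimal generalization up to logarithms.

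The sublinear bounds need coherent access to the data, and they do not include the cost of building that memory. For nonsmooth losses, our sampling step takes polynomial time and may evaluate the stored losses many times. So Theorem \ref{thm:q} does not settle the stricter oracle problem of \cite{SZ}. We also leave open the best minibatch size when polynomially many rounds are allowed.

\appendix
\section{Some Auxiliary Lemmas}
Lemmas \ref{lem:virial}--\ref{lem:coins} are proved in Appendix \ref{app:aux}. Lemma \ref{lem:mean} is quoted.

\begin{lemma}\label{lem:virial}
Let $V$ be convex and Lipschitz on $\Theta$, and let $\pi\propto e^{-V}$ on $\Theta$. Then $\E_\pi\ip{\nabla V(\theta)}{\theta-u}\le d$ for every $u\in\Theta$.
\end{lemma}

\begin{lemma}[cf.\ \cite{Minami}]\label{lem:stab}
Let $V$ be $a$-strongly convex and $h$ be $G$-Lipschitz on $\Theta$, with $\sigma^2:=G^2/a\le1/16$. Let $\pi\propto e^{-V}$ and $\pi'\propto e^{-V-h}$ on $\Theta$. For every measurable $\phi:\Theta\to[0,B]$,
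\[
\E_{\pi'}\phi\ge\tfrac34\big(\E_\pi\phi-Be^{-1/(32\sigma^2)}\big).
\]
\end{lemma}

A CountSketch matrix $\Phi\in\R^{k\times d}$ \cite{CCF} has independent columns, each uniform on $\{\pm e_1,\dots,\pm e_k\}$. Let $\Pi$ denote projection onto the ball of radius $2$ in $\R^k$.

\begin{lemma}\label{lem:sketch}
For an $\alpha$-H\"older loss, put $R_\Phi(w)=\E_{(x,y)}\ell(\ip w{\Pi\Phi x},y)$. Let $w$ be a random vector with $\|w\|\le2$, possibly depending on $\Phi$. Then
\[
\E R(\Phi^\top w)-\min_\Theta R\le\E\Big[R_\Phi(w)-\min_{\|u\|\le2}R_\Phi(u)\Big]+10k^{-(1+\alpha)/2}.
\]
\end{lemma}

For $b\in[-1,1]^k$, let $\Pd_b$ draw $x$ uniformly from $\{e_1,\dots,e_k\}$ and then $y\in\{\pm1\}$ with $\E[y\mid x=e_j]=b_j$.

\begin{lemma}\label{lem:coins}
Let $v$ be uniform on $\{\pm1\}^k$ and $0<\tau\le1$. Let the training set consist of any number of independent draws from $\Pd_{\tau v}$. An algorithm outputs a sign vector within Hamming distance $k/10$ of $v$ with probability at most $0.62$ in each of these cases:
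\begin{enumerate}
\item[(a)] it makes $T\le k/(10^4\tau)$ quantum queries;
\item[(b)] $\tau\le1/2$ and it makes $T\le k/(150\tau^2)$ classical queries.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{CHJ}]\label{lem:mean}
Let $u_1,\dots,u_N\in\R^d$ have norm at most $1$, and suppose that $|i\rangle|w\rangle\mapsto|i\rangle|w\oplus u_i\rangle$ can be applied. For $\epsilon,\delta\in(0,1/2)$, a quantum algorithm with $(\sqrt d/\epsilon)\,\mathrm{polylog}(d/(\epsilon\delta))$ calls returns a classical vector within Euclidean distance $\epsilon$ of $\frac1N\sum_iu_i$, with probability at least $1-\delta$.
\end{lemma}

Taking $\delta=\epsilon^2$ and projecting onto the unit ball gives mean squared error at most $5\epsilon^2$. The algorithm computes one inner product in $\R^d$ per call and applies coordinatewise Fourier transforms, so it uses $\Ot(d)$ gates per call. Gate counts suppress logarithms and the word length.

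\section{Proofs for the Results in Section \ref{sec:classical}}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
In Steps 1 and 2, condition on $(\theta_{t-1},g_t)$. Write $\bar\theta=\theta_{t-1}$, $S=S_t$, $e=g_t-\nabla R(\bar\theta)$ and $\beta=d/\epsilon$.

\textbf{Step 1. An approximate optimality condition.} Given $S$, the point $\theta_t$ has a density. So every loss in $S$ is almost surely differentiable at $\theta_t$. Lemma \ref{lem:virial} with $V=\beta P_t$ gives
\[
\E\ip{\nabla P_t(\theta_t)}{\theta_t-\theta^*}\le\epsilon .
\]
Expand the left side with the identities
\begin{align*}
\ip{\nabla R(\bar\theta)}{\theta_t-\theta^*}&=R(\theta_t)-R(\theta^*)-\D(\theta_t,\bar\theta)+\D(\theta^*,\bar\theta),\\
\ip{\nabla f(\theta_t;z)-\nabla f(\bar\theta;z)}{\theta_t-\theta^*}&=\D_z(\theta_t,\bar\theta)+\D_z(\theta^*,\theta_t)-\D_z(\theta^*,\bar\theta),\\
2\ip{\theta_t}{\theta_t-\theta^*}&=\|\theta_t\|^2-\|\theta^*\|^2+\|\theta_t-\theta^*\|^2 .
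\end{align*}
We have $\E\D_S(\theta^*,\bar\theta)=\D(\theta^*,\bar\theta)$, since both arguments are fixed. Also $\ip e{\theta_t-\theta^*}+\frac\mu2\|\theta_t-\theta^*\|^2\ge-\|e\|^2/(2\mu)$. Therefore
\begin{equation}\label{eq:one}
\E\big[F(\theta_t)-F(\theta^*)-\D(\theta_t,\bar\theta)\big]+2\E\big[\D_S(\theta_t,\bar\theta)+\D_S(\theta^*,\theta_t)\big]
\le\D(\theta^*,\bar\theta)+\epsilon+\frac{\|e\|^2}{2\mu}.
\end{equation}

\textbf{Step 2. From the minibatch to the population.} Put
\[
\phi_z(\theta)=\D_z(\theta,\bar\theta)+\D_z(\theta^*,\theta)\in[0,8].
\]
Let $\pi_S$ be the law of $\theta_t$ given $S$. Let $z$ be the first example of $S$, and form $S'$ by replacing it with an independent copy $z'$. Then $\pi_S\propto e^{-h}\pi_{S'}$, where
\[
h=\frac{2\beta}s\big(\D_z(\cdot,\bar\theta)-\D_{z'}(\cdot,\bar\theta)\big)
\]
is $(8\beta/s)$-Lipschitz. The potential of $\pi_{S'}$ is $\beta\mu$-strongly convex. Lemma \ref{lem:stab} applies with
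\[
\sigma^2=\frac{64d}{\mu\epsilon s^2}\le\frac1{32\log(12/\epsilon)},
\]
and gives $\E_{\pi_S}\phi_z\ge\frac34\E_{\pi_{S'}}\phi_z-\epsilon/2$.

Now average over $S$ and $z'$. On the left, the examples of $S$ play symmetric roles. On the right, $S'$ has the law of $S$ and is independent of $z$. Hence
\begin{equation}\label{eq:two}
\E\big[\D_S(\theta_t,\bar\theta)+\D_S(\theta^*,\theta_t)\big]\ge\tfrac34\E\big[\D(\theta_t,\bar\theta)+\D(\theta^*,\theta_t)\big]-\tfrac\epsilon2 .
\end{equation}

\textbf{Step 3. The recursion.} Substitute \eqref{eq:two} into \eqref{eq:one}, drop the term $\frac12\E\D(\theta_t,\bar\theta)\ge0$, and remove the conditioning. This gives
\[
A_t:=\E[F(\theta_t)-F(\theta^*)]+\tfrac32\E\D(\theta^*,\theta_t)\le\E\D(\theta^*,\theta_{t-1})+2\epsilon+\frac{\delta_t^2}{2\mu}.
\]
Set $A_0=6$. Then $\E\D(\theta^*,\theta_{t-1})\le\frac23A_{t-1}$ for all $t\ge1$, because $\D\le4$ and $\theta^*$ minimizes $F$ on $\Theta$. Unrolling the recursion and using $\D\ge0$ proves the theorem. \qed

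\subsection{Proof of Corollary \ref{cor:gen}}\label{app:gen}
Take $\mu=\epsilon$, $K=\lceil\log_{3/2}(1/\epsilon)\rceil$ and the smallest admissible $s$. The excess risk of any $\theta\in\Theta$ is at most $F(\theta)-F(\theta^*)+\mu/2$. So Theorem \ref{thm:main} gives
\begin{equation}\label{eq:risk}
\E R(\theta_K)-\min_\Theta R\le13\epsilon+\frac1{2\epsilon}\sum_{t=1}^K(2/3)^{K-t}\delta_t^2 .
\end{equation}
Part (a) is the case $\delta_t=0$.

For (b), let $\epsilon=1/\sqrt n$, so that $Ks=O(\sqrt{nd}\log^{3/2}n)$. If $c$ is small enough, then $Ks\le n/(2m)$. The first machine reserves $Ks$ of its examples as minibatches and performs (S2). From the other examples choose disjoint blocks $B_t$ of sizes
\[
n_t=\big\lceil\tfrac n{20}(4/5)^{K-t}\big\rceil .
\]
They fit because $\sum_tn_t\le n/4+K\le n/2$.

Let $g_t$ be the average subgradient over $B_t$ at $\theta_{t-1}$. It takes one round to compute. Since $B_t$ is independent of $\theta_{t-1}$, we may take $\delta_t^2=1/n_t$. The last term of \eqref{eq:risk} is then at most $\frac{10}{\sqrt n}\sum_{j\ge0}(5/6)^j=60/\sqrt n$. \qed

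\subsection{Proof of Theorem \ref{thm:batch}}\label{app:batch}
We place copies of the standard maximum-type hard function \cite{NY} in rare examples. Let $d_0$ be the least positive integer with $2^{d_0}\ge2(2d_0)^K$. Then $d_0\le CK\log(K+1)\le d$. Form $k=\lfloor d/d_0\rfloor$ disjoint blocks of $d_0$ coordinates. For independent uniform $v^{(j)}\in\{\pm1\}^{d_0}$, put
\[
h_j(\theta)=\big\|\theta^{(j)}-v^{(j)}/\sqrt d\big\|_\infty,\qquad q=8\epsilon\sqrt d\le1 .
\]
With probability $q$, an example is $(j,v^{(j)})$ for a uniform $j$ and has loss $h_j$. Otherwise it is a null example with loss $0$. Thus $R=\frac qk\sum_jh_j$ and $\min_\Theta R=0$.

Choose subgradients using the first maximizing coordinate. At a known point, the value and subgradient of $h_j$ are then determined by that coordinate and the corresponding entry of $v^{(j)}$. There are at most $2d_0$ possibilities.

Suppose $N\le k/(2q)$, and fix $j$. With probability at least $1/2$, block $j$ is never sampled. Condition on this event, on the examples, on the method's randomness and on the other blocks. The vector $v^{(j)}$ is still uniform. As it varies, the output takes at most $(2d_0)^K\le2^{d_0-1}$ values. Each output satisfies $h_j<1/\sqrt d$ for at most one $v^{(j)}$, since this inequality forces all its signs in the block to be correct.

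Hence $\E h_j\ge1/(4\sqrt d)$, and the expected excess risk is at least $2\epsilon$. A successful method therefore has $N>k/(2q)\ge\sqrt d/(32d_0\epsilon)$. \qed

\section{Proofs for the Results in Section \ref{sec:quantum}}
\subsection{Proofs of Theorems \ref{thm:q} and \ref{thm:lin}}\label{app:upper}
\textbf{Step 1. Generic loss.} Take $\epsilon=1/\sqrt n$ and $K,s$ as in Appendix \ref{app:gen}. If $Ks>n/2$, run one pass of SGD. It has expected excess risk $O(1/\sqrt n)$ and makes $n\le2Ks=\Ot(\sqrt{nd})$ queries.

Otherwise $d\le n$, and we use disjoint minibatches and blocks $B_t$ as in Appendix \ref{app:gen}. Read the minibatches with $Ks$ queries. The iterate $\theta_{t-1}$ is classical, so two data queries implement the oracle for the vectors $\nabla f(\theta_{t-1};z_i)$, $i\in B_t$. Let $g_t$ be the estimate of their mean from Lemma \ref{lem:mean}. Then $(\theta_{t-1},g_t)$ is independent of $S_t$, and we may take $\delta_t^2=2/n_t+10\epsilon^2$.

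By \eqref{eq:risk}, the expected excess risk is $O(1/\sqrt n)$. The number of queries is $Ks+K\cdot\Ot(\sqrt{nd})=\Ot(\sqrt{nd})$, where only powers of $\log n$ are hidden. This proves Theorem \ref{thm:q}.

\textbf{Step 2. Linear prediction.} Let $k=\lceil n^{1/(1+\alpha)}\rceil$. If $d\le k$, use Step 1. Otherwise draw a CountSketch matrix $\Phi\in\R^{k\times d}$ and consider
\[
\tilde f(u;(x,y))=\tfrac14\,\ell\big(2\ip u{\Pi\Phi x},y\big),\qquad u\in\R^k .
\]
This loss is convex and $1$-Lipschitz. Apply Step 1 to it in dimension $k$, obtain $u$, and output $2\Phi^\top u$. By Lemma \ref{lem:sketch}, the expected excess risk is $O(1/\sqrt n)+10k^{-(1+\alpha)/2}=O(1/\sqrt n)$. The cost is $\Ot(\sqrt{nk})$ queries.

\textbf{Step 3. Total cost for $\alpha=1$.} Here the sampler can be replaced by Prox-SVRG. Let $\hat F$ be the empirical version of \eqref{eq:prob} on all $n$ examples, with $\mu=1/\sqrt n$. Use the loss $\tilde f$ if $d>k$ and $f$ otherwise. The components are convex and $L$-smooth with $L=8$. By the main theorem of \cite{XZ}, one epoch with step $1/(20L)$ and $\lceil200L/\mu\rceil$ iterations halves the expected optimality gap.

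Estimate the anchor gradient by Lemma \ref{lem:mean} at accuracy $1/\sqrt n$, and call the error $e$. Given $e$, the epoch is an exact epoch for $\hat F+\ip e\cdot$. On the unit ball, the optimality gaps of this function and of $\hat F$ differ by at most $2\|e\|$. So the expected gaps $\Delta_t$ of $\hat F$ satisfy
\[
\Delta_t\le\tfrac12\Delta_{t-1}+3\E\|e\| .
\]
After $O(\log n)$ epochs from the origin, the gap is $O(1/\sqrt n)$. For Lipschitz losses of bounded linear predictors, the expected uniform deviation between empirical and population risk differences is $O(1/\sqrt n)$ \cite[Chapter 26]{SSBD}. Lemma \ref{lem:sketch} then gives the risk bound as in Step 2.

Each epoch uses $O(\sqrt n)+\Ot(\sqrt{n\min\{d,k\}})$ gradient evaluations. Each evaluation, including the sketch, takes $O(d)$ arithmetic operations and one evaluation of $\ell'$. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
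In each part the data follow $\Pd_{\tau v}$. We show that the signs of a successful predictor on $e_1,\dots,e_k$ differ from $v$ in at most $k/10$ places, and then apply Lemma \ref{lem:coins}.

\textbf{Part (a).} Let $k$ be an integer with $1\le k\le\min\{d,(40\epsilon)^{-2/(1+\alpha)}\}$. Put $\tau=40\epsilon\sqrt k$, so that $\tau\le k^{-\alpha/2}\le1$. Let $h(0)=0$, let $h'(t)$ be $\sqrt k\,t$ clipped to $[-1,1]$, and set
\[
\ell(t,y)=\tfrac12\big(\tau h(t)-yt\big).
\]
This loss is convex and $1$-Lipschitz. It is $\alpha$-H\"older because
\[
|\ell'(t,y)-\ell'(t',y)|\le\tfrac\tau2\min\{2,\sqrt k|t-t'|\}\le\tau k^{\alpha/2}|t-t'|^\alpha\le|t-t'|^\alpha .
\]
The risk of predicting $t$ at $e_j$ is $\frac\tau2(h(t)-v_jt)$. Its minimum over $\R$ is $-10\epsilon$, attained at $t=v_j/\sqrt k$. It is nonnegative when $v_jt\le0$. So the unit vector $v/\sqrt k$ is optimal among all predictors, and excess risk $\epsilon$ allows at most $k/10$ wrong signs.

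Lemma \ref{lem:coins}(a), with the largest admissible $k$, gives $T>k/(10^4\tau)=c\sqrt k/\epsilon$. Lemma \ref{lem:coins}(b), with $k=1$, gives the classical bound.

\textbf{Part (b).} Let $\ell(t,y)=\log(1+e^{-yt})$, $k=\lfloor1/(320\epsilon)\rfloor$ and $\tau=1/(4\sqrt k)$. The best prediction at $e_j$ is $v_j\log\frac{1+\tau}{1-\tau}$. Its size is at most $1/\sqrt k$, so the best predictor lies in $\Theta$. A wrong sign is no better than predicting $0$. By Pinsker's inequality it adds at least $\tau^2/2\ge10\epsilon$ to the risk at $e_j$. Again at most $k/10$ signs are wrong. The two bounds follow from $k/\tau=4k^{3/2}$ and $k/\tau^2=16k^2$.

\textbf{Part (c).} Let $k=\lfloor n/10\rfloor$ and $\tau=1$. The expected fraction of the $e_j$ missing from the training set is at most $e^{-10}$. So with probability at least $0.999$, at most $k/20$ are missing.

The objective is a sum over coordinates. Suppose $e_j$ appears, and compare $\theta_j=v_j/(4\sqrt n)$ with any $\theta_j$ such that $v_j\theta_j\le0$. Since $\log(1+e^{-t})\le\log2-t/2+t^2/8$, the first choice is better by at least $(\frac3{32}-\frac1{32})n^{-3/2}$. Optimization error $10^{-4}/\sqrt n$ thus allows at most $0.0016n\le k/20$ wrong signs among the coordinates that appear.

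The output has at most $k/10$ wrong signs with probability at least $2/3-0.001>0.62$. Lemma \ref{lem:coins}(a) gives $T>k/10^4$. \qed

\section{Proofs of Auxiliary Lemmas}\label{app:aux}
\subsection{Proof of Lemma \ref{lem:virial}}
For $0<r<1$, the map $\theta\mapsto\theta_r=\theta-r(\theta-u)$ sends $\Theta$ into itself and has Jacobian $(1-r)^d$. Hence $\E_\pi e^{V(\theta)-V(\theta_r)}\le(1-r)^{-d}$. Jensen's inequality gives $\E_\pi[V(\theta)-V(\theta_r)]\le-d\log(1-r)$. Divide by $r$ and let $r\to0$. Dominated convergence applies because $V$ is Lipschitz and differentiable almost everywhere. \qed

\subsection{Proof of Lemma \ref{lem:stab}}
We may assume $\E_\pi h=0$. A strongly log-concave measure on a convex set satisfies a logarithmic Sobolev inequality \cite{BL}. By Herbst's argument, $\E_\pi e^{\lambda h}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In particular, $\pi(h>1/4)\le e^{-1/(32\sigma^2)}$. On the set $\{h\le1/4\}$,
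\[
\frac{d\pi'}{d\pi}=\frac{e^{-h}}{\E_\pi e^{-h}}\ge e^{-1/4-1/32}\ge\frac34 .
\]
Integrating $\phi$ over this set proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:sketch}}
Let $\|u\|,\|u'\|\le1$. Expanding over the columns of $\Phi$ shows that $\ip{\Phi u}{\Phi u'}$ has mean $\ip u{u'}$ and variance
\[
\frac1k\sum_{i\ne j}\big(u_i^2u_j'^2+u_iu_i'u_ju_j'\big)\le\frac2k .
\]
Put $\psi(a)=2(a-2)_++\frac12(a-2)_+^2$. Since $\psi(\|\Phi u\|)\le(\|\Phi u\|^2-\|u\|^2)^2$, we have $\E\psi(\|\Phi u\|)\le2/k$. Also, for $p,p'\in\R^k$ with norms $a,a'$,
\begin{equation}\label{eq:clip}
|\ip p{p'}-\ip{\Pi p}{\Pi p'}|\le aa'-\min\{a,2\}\min\{a',2\}\le\psi(a)+\psi(a').
\end{equation}

Let $\theta^\circ$ minimize $R$ on $\Theta$. The H\"older condition gives $\ell(t+\Delta,y)\le\ell(t,y)+\ell'(t,y)\Delta+2|\Delta|^{1+\alpha}$. Apply it with $t=\ip{\theta^\circ}x$ and $t+\Delta=\ip{\Phi\theta^\circ}{\Phi x}$. The linear term has mean zero over $\Phi$. Together with \eqref{eq:clip}, this gives
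\[
\E R_\Phi(\Pi\Phi\theta^\circ)\le R(\theta^\circ)+2(2/k)^{(1+\alpha)/2}+4/k .
\]
By \eqref{eq:clip} again, $R(\Phi^\top w)\le R_\Phi(w)+\E_x\psi(\|\Phi x\|)$ for all $\|w\|\le2$ simultaneously. The last term has expectation at most $2/k$. The errors add up to at most $10k^{-(1+\alpha)/2}$. \qed

\subsection{Proof of Lemma \ref{lem:coins}}
\textbf{Part (a).} Let $p_o(b)$ be the probability of output $o\in\{\pm1\}^k$ when the data follow $\Pd_b$. For a fixed training set, each output probability is a polynomial of degree at most $2T$ in the indicators $\mathbf 1\{z_i=z\}$ \cite{Beals}. Each monomial can be reduced to one that involves distinct indices $i$. The examples are independent, and $\Pd_b(z)$ is affine in $b$. Hence $p_o$ is a polynomial in $b$ of degree at most $2T$.

Write $p=(p_o)_o=\sum_jp^{(j)}$, where $p^{(j)}$ is homogeneous of degree $j$. V.~Markov's inequality \cite{Nat} bounds the coefficient of $t^j$ by $D^j/j!$ in any polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$. Apply it to $t\mapsto\sum_o\pm p_o(tv)$, for each choice of signs. This gives
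\[
\sum_o|p_o^{(j)}(v)|\le(2T)^j/j!\qquad\text{for all }v\in\{\pm1\}^k .
\]
Let $J=\lfloor k/20\rfloor$ and $q_o(v)=\sum_{j\le J}\tau^jp_o^{(j)}(v)$. For $j>J$ we have $2eT\tau/j\le0.011$. Therefore
\begin{equation}\label{eq:trunc}
\sum_o|p_o(\tau v)-q_o(v)|\le\sum_{j>J}(2eT\tau/j)^j\le0.02 .
\end{equation}

Let $E_o$ be the event that $v$ is within distance $k/10$ of $o$. By symmetry and Hoeffding's inequality, $\Pr(E_o)\le\min\{1/2,e^{-0.32k}\}$. If $k<20$, then $q_o=p_o(0)$ does not depend on $v$, and the success probability is at most $0.52$.

If $k\ge20$, use the inequality $\|q\|_{L^2}\le e^J\|q\|_{L^1}$ for polynomials of degree at most $J$ on $\{\pm1\}^k$ \cite[Theorem 9.22]{OD}. By Cauchy--Schwarz and \eqref{eq:trunc}, the success probability is at most
\[
0.02+\sum_o\sqrt{\Pr(E_o)}\,\|q_o\|_{L^2}\le0.02+e^{J-0.16k}\sum_o\|q_o\|_{L^1}\le0.02+1.02\,e^{-0.11k}<0.2 .
\]

\textbf{Part (b).} Any $T$ classical queries can be simulated with $T$ independent examples. Flipping one entry of $v$ changes the law of an example by at most $3\tau^2/k$ in Kullback--Leibler divergence. By Pinsker's inequality, the two laws of $T$ examples are within total variation distance $0.1$. So each sign is correct with probability at most $0.55$. By Markov's inequality, at least $0.9k$ signs are correct with probability at most $0.55/0.9<0.62$. \qed

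\end{document}
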